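\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dichi}{\vec{\chi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Sharp Bounds on the Rationality Number\\ of a Preference Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em preference matrix} records how an electorate splits on each pair of candidates. Its {\em rationality number} is the least $\alpha$ for which voters holding partial orders of width at most $\alpha$ can account for these splits. For half-integral matrices, Totschnig, Vasishta and Vetta bounded this number by the chromatic number $k$ of the unanimity graph, and showed that the bound is tight in the worst case up to a factor of five. We show that, if the voting graph of a half-integral matrix has dichromatic number $d$, then the possible rationality numbers are exactly the integers from $d$ to $\min\{k,2d\}$.

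This follows from a theorem on arbitrary preference matrices. For all $d\le k$ and $0<\eps\le\frac12$, we give an exact min--max formula for the largest rationality number of a matrix whose majorities above $1-\eps$ form a digraph of dichromatic number $d$ and chromatic number $k$. When the entries are multiples of $1/q$, with $q\ge2$, the formula gives the sharp bounds $qd$ and $\lceil \lceil q^2/2\rceil k/q\rceil$. For fixed $q$ and sufficiently large fixed $d$, it is NP-hard to tell whether such a matrix has rationality number $d$ or $qd$, even given an optimal dicolouring.
\end{abstract}

\section{Introduction}

Choice data often describes a population rather than its members. We learn what share of the population chooses one option over another, but not who those people are. It is then natural to ask how orderly the individual preferences behind the data could be.

\subsection{Rationalizing Pairwise Data}

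The classical question is whether every individual could be following a total order. Totschnig, Vasishta and Vetta~\cite{TVV} proposed a quantitative version, in which individuals follow partial orders and the width of these orders is to be minimized. Their first main theorem treats data in which every share is $0$, $\frac12$ or $1$. It bounds the optimal width by a chromatic number, and shows that this bound can be attained to within a factor of five.

The chromatic number can be far from the optimal width on a particular instance, and the theorem does not cover other shares. In this paper we bound the optimal width of every half-integral instance to within a factor of two, and we find the exact worst case for general shares.

\subsection{The Model}

We use the model of~\cite{TVV}. A {\em preference matrix} on a finite set of candidates is a non-negative matrix $M=(p_{uv})$ with zero diagonal and $p_{uv}+p_{vu}=1$ for $u\ne v$. A {\em voter} is a strict partial order $\succ$ on the candidates, and its {\em width} is the size of a largest antichain. A random voter is {\em consistent} with $M$ if
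\begin{equation}\label{eq:cons}
\Prob(u\succ v)\ \le\ p_{uv}\qquad\text{for all } u\neq v. \tag{$\ast$}
\end{equation}
The {\em rationality number} $\alpha(M)$ is the least $\alpha$ such that some random voter, always of width at most $\alpha$, is consistent with $M$.

In~\cite{TVV} there is also the constraint $p_{uv}\le\Prob(v\not\succ u)$, which is \eqref{eq:cons} for the reversed pair, and the voter is drawn uniformly from a finite electorate. For rational $M$ the latter makes no difference, since a feasible linear system with rational data has a rational solution. For irrational $M$ we allow arbitrary distributions.

The {\em voting graph} $D_M$ has an arc $u\to v$ whenever $p_{uv}=1$, and the {\em unanimity graph} $G_M$ is its underlying undirected graph. More generally, for $0<\eps\le\frac12$, let $D^\eps_M$ have an arc $u\to v$ whenever $p_{uv}>1-\eps$, and let $G_M^\eps$ be its underlying graph. For an integer $q\ge 2$, call $M$ {\em $\frac1q$-integral} if its entries are multiples of $\frac1q$. Such a matrix has $D_M^{1/q}=D_M$. The case $q=2$ is called {\em half-integral}.

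We write $\chi(G)$ for the chromatic number of a graph. A {\em dicolouring} of a digraph $D$ partitions its vertices into sets that induce no directed cycle, and the {\em dichromatic number} $\dichi(D)$ is the least number of sets needed. Clearly $\dichi(D^\eps_M)\le\chi(G^\eps_M)$.

\subsection{Examples}

The following examples contain the main ideas of the proofs.

\medskip
\noindent{\tt Example I.} Take three candidates with $p_{12}=p_{23}=1$ and $p_{13}=\frac12$. The voting graph is acyclic. However, the only total order that agrees with both arcs has $1\succ3$, so $\alpha(M)>1$. The voter whose sole preference is $1\succ 2$ shows that $\alpha(M)=2$. Thus a third candidate can force the order of a pair on which the electorate is divided.

\medskip
\noindent{\tt Example II.} Let $M$ be any preference matrix whose strict majority relation $D_M^{1/2}$ is acyclic. List the candidates so that $p_{uv}\ge\frac12$ whenever $u$ precedes $v$. Send each candidate to one of two chains by a fair coin, and order each chain as in the list. Then $\Prob(u\succ v)$ is $\frac12$ if $u$ precedes $v$, and $0$ otherwise. Hence $\alpha(M)\le2$.

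\medskip
\noindent{\tt Example III.} Let $M$ be $\frac19$-integral, with $D_M$ acyclic and $G_M$ bipartite. The method of Example~II needs nine chains, but six are enough. List the candidates with all arcs pointing forwards. Create four chains ordered as in the list, and for each side of the bipartition create one chain ordered in reverse. Independently, each candidate joins any given forward chain with probability $\frac16$, and the reverse chain of its own side with probability $\frac13$. Two candidates share a forward chain with probability $\frac4{36}=\frac19$. They share a reverse chain with probability $\frac19$ if they are on the same side, and never otherwise. So \eqref{eq:cons} holds. We will see that six is optimal for this class.

\subsection{Our Results}

The theorem of~\cite{TVV} states that $\alpha(M)\le\chi(G_M)$ for every half-integral $M$, and that for every $k$ some half-integral $M$ has $\chi(G_M)=k$ and $\alpha(M)\ge k/5$. Our first result gives the complete relationship between the rationality, chromatic and dichromatic numbers in this class.

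\begin{theorem}\label{thm:half}
Every half-integral preference matrix $M$ satisfies
$$\dichi(D_M)\ \le\ \alpha(M)\ \le\ \min\{\chi(G_M),\ 2\dichi(D_M)\}.$$
Conversely, for all positive integers $d,r,k$ with $d\le r\le\min\{k,2d\}$, there is a half-integral $M$ with $\dichi(D_M)=d$, $\alpha(M)=r$ and $\chi(G_M)=k$.
\end{theorem}

Our main theorem needs no integrality assumption. Fix integers $1\le d\le k$. An {\em allocation} of $w$ is a list of non-negative integers $a_1,\dots,a_d,b_1,\dots,b_k$ with sum $w$ such that $a_i+b_j\ge1$ for all $i,j$. Allocations exist precisely when $w\ge d$. For such $w$ and real $t\ge1$, put
$$\Phi_w(t)\ =\ \min_{(a,b)}\ \frac1{dk}\sum_{i=1}^d\sum_{j=1}^k\frac1{a_i+tb_j},$$
where the minimum is over the allocations of $w$. Define
$$W(d,k,\eps)\ =\ \min\Big\{w\ge d\ :\ \Phi_w(t)\le\Big(1+\frac1t\Big)\eps\ \text{ for all }t\ge1\Big\}.$$
This is finite, as the allocation with $a_i=\lceil1/\eps\rceil$ and $b_j=0$ shows.

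\begin{theorem}\label{thm:main}
Let $1\le d\le k$ and $0<\eps\le\frac12$. Every preference matrix $M$ with $\dichi(D^\eps_M)\le d$ and $\chi(G^\eps_M)\le k$ satisfies
$$\alpha(M)\ \le\ W(d,k,\eps).$$
Equality holds for some $M$ with entries in $\{0,\eps,1-\eps,1\}$, $\dichi(D^\eps_M)=d$ and $\chi(G^\eps_M)=k$.
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:general}. In Section~\ref{sec:q} we evaluate $W$ in the main cases. In particular $W(d,k,\frac12)=\min\{k,2d\}$, so the rationality number of {\em any} preference matrix is at most twice the dichromatic number of its strict majority relation. We then deduce Theorem~\ref{thm:half} and the following bounds.

\begin{theorem}\label{thm:q}
Let $q\ge2$, and let $\kappa_q=\lceil q^2/2\rceil/q$. For a $\frac1q$-integral preference matrix $M$, write $d=\dichi(D_M)$ and $k=\chi(G_M)$. The following hold within this class.
\begin{enumerate}
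\item[(a)] $\alpha(M)\le\lceil\kappa_q k\rceil$, and this is attained for every $k$.
\item[(b)] $d\le\alpha(M)\le qd$, and the upper bound is attained for every $d$ and every $k\ge qd$.
\item[(c)] $\alpha(M)<\frac{qdk}{d+k}+d+k$, and for all $d\le k$ some matrix has $\alpha(M)\ge\frac{qdk}{d+k}$.
\end{enumerate}
\end{theorem}

For instance, the sharp chromatic bound for third-integral matrices is $\lceil 5k/3\rceil$. Part~(c) shows that the two parameters interact. For fixed $d<k$ and large $q$, the worst case is asymptotic to $q/2$ times the harmonic mean of $d$ and $k$, which is smaller than both (a) and (b).

Finally, in Section~\ref{sec:complexity}, we show that the two ends of the range in (b) are hard to tell apart.

\begin{theorem}\label{thm:hard}
Fix $q\ge2$ and a sufficiently large integer $d$. Given a $\frac1q$-integral preference matrix $M$ with $\dichi(D_M)=d$, together with an optimal dicolouring of $D_M$, it is NP-hard to distinguish $\alpha(M)=d$ from $\alpha(M)=qd$.
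\end{theorem}

\subsection{Literature Review}

Rationalization by total orders was studied by Marschak~\cite{Mar}, among others; see Fishburn~\cite{Fis} for a survey. The closest work to ours is~\cite{TVV}. Besides the half-integral theorem, it proves that $\alpha(M)=\dichi(D_M)$ when all entries are $0$ or $1$, and that the worst case over such matrices on $n$ candidates is $\Theta(n/\log n)$. We do not improve that second estimate. Our extremal matrices are very large, and we do not try to minimize their size.

The dichromatic number is due to Neumann-Lara~\cite{NL}. Mohar and Wu~\cite[Lemma~3.2]{MW} showed that a large blow-up of a graph $H$ has an orientation of dichromatic number $\chi(H)$; see also Harutyunyan and Puig i Surroca~\cite{HP}. With the easy bound $\alpha(M)\ge\dichi(D_M)$, their lemma already removes the factor of five left open in~\cite{TVV}. This is the case $d=k$ of Theorem~\ref{thm:half}, and we claim no novelty for it. That argument only detects directed cycles, so it cannot give a lower bound above $\dichi(D_M)$. Our lower bounds go beyond $\dichi(D_M)$, and use their random orientation as one component.

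We borrow two further ideas. No ranking agrees with much more than half of a random tournament. This goes back to Erd\H{o}s and Moon~\cite{EM}, and Alon~\cite{Alon} studied its consequences for voting. Lemma~\ref{lem:random}(b) is a weighted form of it. Also, a long word looks homogeneous at a random scale. This is the idea behind the regularity lemma for words of Axenovich, Person and Puzynina~\cite{APP} and the local repetition lemma of Feige, Koren and Tennenholtz~\cite{FKT}. Lemma~\ref{lem:scale} is a variant of the latter.

On the computational side, \cite{TVV} derives NP-hardness of the rationality number from that of dicolouring tournaments. Chalermsook et al.~\cite{CGKNT} recently proved strong inapproximability for the latter problem, also using randomly oriented blow-ups. The difficulty in Theorem~\ref{thm:hard} is of a different kind, since the dicolouring is part of the input.

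\section{Preliminaries}\label{sec:prelim}

A {\em $w$-chain voter} partitions the candidates into $w$ totally ordered sets, some possibly empty, and leaves candidates in different sets incomparable. As observed in~\cite{TVV}, these are the only voters we need.

\begin{lemma}[\cite{TVV}]\label{lem:chains}
We have $\alpha(M)\le w$ if and only if some random $w$-chain voter is consistent with $M$.
\end{lemma}
\begin{proof}
A $w$-chain voter has width at most $w$. Conversely, by Dilworth's theorem~\cite{Dil}, an order of width at most $w$ can be partitioned into $w$ chains. Forgetting the preferences between different chains preserves \eqref{eq:cons}.
\end{proof}

A voter {\em respects} a digraph if there is no arc $u\to v$ with $v\succ u$. For a $w$-chain voter this means that $u\succ v$ for every arc $u\to v$ inside a chain. In particular, every chain induces an acyclic subdigraph. If a random voter is consistent with $M$, then every voter in its support respects $D_M$. So Lemma~\ref{lem:chains} gives the following bound, just as in the integral case of~\cite{TVV}.

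\begin{lemma}\label{lem:dichi}
Every preference matrix satisfies $\alpha(M)\ge\dichi(D_M)$. \qed
\end{lemma}

We also use one structural result.

\begin{lemma}[\cite{TVV}]\label{lem:components}
The rationality number of a half-integral preference matrix $M$ is the maximum of the rationality numbers of the submatrices induced by the components of $G_M$. \qed
\end{lemma}

\section{General Preference Matrices}\label{sec:general}

In this section we prove Theorem~\ref{thm:main}. Both bounds arrange the candidates in a $d\times k$ grid whose {\em rows} are acyclic and whose {\em columns} are independent. The intersection of row $i$ and column $j$ is the {\em cell} $(i,j)$. An allocation gives $a_i$ chains to row $i$ and $b_j$ chains to column~$j$.

\subsection{An Upper Bound on the Rationality Number of General Matrices}

A {\em plan} consists of an allocation $(a,b)$ of $w$ and numbers $s_{ij}\in[0,1]$, where $s_{ij}=0$ if $a_i=0$, and $s_{ij}=1$ if $b_j=0$. Here $s_{ij}$ will be the probability that a candidate in cell $(i,j)$ joins a chain of its row. The {\em loads} of the plan are
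$$R=\frac1{dk}\sum_{i,j}\frac{s_{ij}^2}{a_i}\qquad\text{and}\qquad C=\frac1{dk}\sum_{i,j}\frac{(1-s_{ij})^2}{b_j},$$
with the convention $0/0=0$.

\begin{lemma}\label{lem:plan}
For $w=W(d,k,\eps)$, there is a finitely supported random plan with $\E R\le\eps$ and $\E R+\E C\le2\eps$.
\end{lemma}
\begin{proof}
The points $(R,R+C)$, taken over all plans, form a non-empty compact set. Suppose that its convex hull misses the quadrant $(-\infty,\eps]\times(-\infty,2\eps]$. Then a linear functional strictly separates the two sets. It is bounded above on the quadrant, so after scaling its coefficients are $1-\lambda$ and $\lambda$ for some $\lambda\in[0,1]$. Thus every plan satisfies
$$R+\lambda C>(1+\lambda)\eps.$$
If $\lambda=0$ then, by compactness, this inequality persists for small positive $\lambda$. So we may assume $\lambda>0$ and set $t=1/\lambda$.

Take an allocation attaining $\Phi_w(t)$, and let $s_{ij}=a_i/(a_i+tb_j)$. This is a plan, and
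$$\frac{s_{ij}^2}{a_i}+\frac{(1-s_{ij})^2}{tb_j}=\frac{a_i+tb_j}{(a_i+tb_j)^2}=\frac1{a_i+tb_j}.$$
Hence $\Phi_w(t)=R+\lambda C>(1+1/t)\eps$, contrary to the choice of $w$.
\end{proof}

We now turn the random plan into a random voter, as in Example~III.

\begin{lemma}\label{lem:upper}
If $\dichi(D^\eps_M)\le d$ and $\chi(G^\eps_M)\le k$, then $\alpha(M)\le W(d,k,\eps)$.
\end{lemma}
\begin{proof}
Take as rows the $d$ classes of a dicolouring of $D^\eps_M$, and as columns the $k$ classes of a colouring of $G_M^\eps$. Empty classes are allowed. Give each row a total order $<$ in which its arcs point forwards. By the definition of $D^\eps_M$,
\begin{equation}\label{eq:room}
p_{uv}\ge\eps\quad\text{if $u<v$ in a common row, or if $u\ne v$ lie in a common column.}
\end{equation}

Draw a plan from Lemma~\ref{lem:plan}, and write $\bar R=\E R$ and $\bar C=\E C$. Apply independent uniformly random permutations to the row and column indices of the plan. Then, for every fixed $i$ and $j$,
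$$\E\,\frac{s_{ij}^2}{a_i}=\bar R\qquad\text{and}\qquad \E\,\frac{(1-s_{ij})^2}{b_j}=\bar C.$$
Given the plan, the candidates choose chains independently. A candidate in cell $(i,j)$ joins a uniformly random one of the $a_i$ chains of row $i$ with probability $s_{ij}$. Otherwise it joins a uniformly random one of the $b_j$ chains of column $j$.

In a row chain, set $u\succ v$ when $u<v$. The column chains are ordered using two further independent coins. The first is fair, and decides whether the cells in each column chain appear in increasing or decreasing order of row index. The second decides the order inside the cells: it is the reverse of $<$ with probability $\rho$, and agrees with $<$ otherwise. Choose $\rho\in[0,1]$ so that $\rho\bar C=\min\{\bar C,\eps\}$.

Candidates that share neither a row nor a column are never comparable. There are three other cases.

First, let $u<v$ lie in cells $(i,j)$ and $(i,j')$ with $j\ne j'$. Then $v\succ u$ never occurs, and
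$$\Prob(u\succ v)=\E\,\frac{s_{ij}s_{ij'}}{a_i}\le\E\,\frac{s_{ij}^2+s_{ij'}^2}{2a_i}=\bar R\le\eps.$$

Second, let $u$ and $v$ lie in cells $(i,j)$ and $(i',j)$ with $i\ne i'$. In the same way,
$$\Prob(u\succ v)=\Prob(v\succ u)=\frac12\,\E\,\frac{(1-s_{ij})(1-s_{i'j})}{b_j}\le\frac{\bar C}2\le\eps.$$

Third, let $u<v$ lie in the same cell. Then $\Prob(v\succ u)=\rho\bar C\le\eps$, and
$$\Prob(u\succ v)=\bar R+(1-\rho)\bar C=\max\{\bar R,\ \bar R+\bar C-\eps\}\le\eps.$$

In every case \eqref{eq:room} gives \eqref{eq:cons}. The voter has $W(d,k,\eps)$ chains, so the lemma follows.
\end{proof}

\subsection{Rationality and the Grid Digraph}\label{sec:grid}

For the lower bound we need a digraph on which every voter behaves like those above. Random orientations will essentially confine each chain to one row or one column. We then want a chain that meets two cells of a row to be forced forwards, as in Example~I. This works only where the members of the chain from the two cells interleave. We will therefore examine a voter on a random interval at a random scale, where every chain is likely to be spread evenly.

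Throughout this subsection, fix integers $w\ge d\ge1$ and a real number $0<\eta<1/w$. Let $h=\lceil18/\eta^2\rceil$ and $N=3^hm$, where $m$ is a large integer chosen below.

For $0\le\ell\le h$, cut $[N]=\{1,\dots,N\}$ into $3^\ell$ intervals of equal length, called the intervals of {\em level} $\ell$. Choose $\ell$ uniformly from $\{0,\dots,h-1\}$, and then an interval $I$ of level $\ell$ uniformly. Let $I_1,I_2,I_3$ be the thirds of $I$ from left to right. Given $I$, choose $x\in I_1$ and $y\in I_3$ uniformly and independently. Write $\mu$ for the distribution of $(x,y)$ on $\Omega=\{(x,y)\in[N]^2:x<y\}$. Each third has at least $m$ elements, so $\mu(x,y)\le m^{-2}$ for every pair.

\begin{lemma}\label{lem:scale}
Let $P_1,\dots,P_w$ partition $[N]$, and write $f_c(J)=|P_c\cap J|/|J|$. Then
$$\E_I\sum_{c=1}^w\big|f_c(I_1)f_c(I_3)-f_c(I_2)^2\big|\ \le\ \eta.$$
\end{lemma}
\begin{proof}
The vector $f(J)=(f_c(J))_c$ is a probability vector, so its Euclidean norm is at most $1$. Let $e_\ell\in[0,1]$ be the average of $\|f(J)\|^2$ over the intervals $J$ of level $\ell$. Put $\Delta_r=\|f(I_r)-f(I)\|$. Since $f(I)$ is the mean of the three vectors $f(I_r)$, we have $\sum_r\Delta_r^2=\sum_r\|f(I_r)\|^2-3\|f(I)\|^2$. Therefore
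$$\E_I\sum_{r=1}^3\Delta_r^2=\frac3h\sum_{\ell=0}^{h-1}(e_{\ell+1}-e_\ell)\le\frac3h.$$
Next, write
$$f_c(I_1)f_c(I_3)-f_c(I_2)^2=f_c(I_3)\big(f_c(I_1)-f_c(I_2)\big)+f_c(I_2)\big(f_c(I_3)-f_c(I_2)\big).$$
By the Cauchy--Schwarz inequality, the sum in the lemma is at most
$$\|f(I_1)-f(I_2)\|+\|f(I_3)-f(I_2)\|\le\Delta_1+2\Delta_2+\Delta_3\le\Big(6\sum_r\Delta_r^2\Big)^{1/2}.$$
Its expectation is thus at most $\sqrt{18/h}\le\eta$.
\end{proof}

For a voter on $[N]$, define its sets of {\em forward} and {\em backward} pairs by
$$S^+=\{(x,y)\in\Omega:x\succ y\}\qquad\text{and}\qquad S^-=\{(x,y)\in\Omega:y\succ x\}.$$
We need two random objects. The first is the orientation used by Mohar and Wu~\cite{MW}.

\begin{lemma}\label{lem:random}
If $m$ is sufficiently large in terms of $w$ and $\eta$, then the following exist.
\begin{enumerate}
\item[(a)] An orientation $O$ of $K_{N,N}$ in which every vertex set with at least $\eta m$ vertices on each side contains a directed cycle.
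\item[(b)] A set $Z\subseteq\Omega$ such that $|\mu(Z\cap S)-\frac12\mu(S)|\le\eta$ whenever $S$ is $\Omega$, or is the set $S^+$ or $S^-$ of a $w$-chain voter on $[N]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $h$ does not depend on $m$, so $N=O(m)$.

(a) Orient the edges by independent fair coins, and let $r=\lceil\eta m\rceil$. A given list of $2r$ distinct vertices, $r$ from each side, has all its arcs pointing forwards with probability $2^{-r^2}$. There are at most $(2N)^{2r}$ such lists, and $(2N)^{2r}2^{-r^2}\to0$ as $m\to\infty$.

(b) Put each pair in $Z$ independently with probability $\frac12$. Since $\sum\mu(x,y)^2\le m^{-2}$, Hoeffding's inequality shows that a given $S$ fails with probability at most $2\exp(-2\eta^2m^2)$. A $w$-chain voter is specified by the chain and position of each element. So there are at most $1+2(wN)^N=\exp(O(m\log m))$ sets $S$, and a union bound finishes the proof.
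\end{proof}

Fix such $m$, $O$ and $Z$. For a graph $H$ on $[k]$, the {\em grid digraph} $D(H)$ has vertex set $[d]\times[k]\times[N]$. The vertex $(i,j,x)$ lies in row $i$ and column $j$, so each cell is a copy of $[N]$. For every edge $jj'$ of $H$ with $j<j'$, and all $i,i'\in[d]$, join the cells $(i,j)$ and $(i',j')$ completely, as follows.
\begin{itemize}
\item If $i\neq i'$, use a copy of $O$.
\item If $i=i'$, use the arc $(i,j,x)\to(i,j',y)$ when $x\le y$, and the reverse arc when $x>y$.
\end{itemize}
There are no other arcs.

\begin{lemma}\label{lem:grid}
The rows form a dicolouring of $D(H)$. If $H$ contains $K_d$, then $\dichi(D(H))=d$.
\end{lemma}
\begin{proof}
Inside a row, all arcs point forwards in the lexicographic order of $(x,j)$. Now let $j_1,\dots,j_d$ form a clique, and colour $D(H)$ with fewer than $d$ colours. In each cell $(i,j_i)$, pick a colour that appears at least $N/d\ge\eta m$ times. Two of these cells pick the same colour. They are joined by a copy of $O$, so that colour class contains a directed cycle.
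\end{proof}

Consider a $w$-chain voter that respects $D(H)$. Let $S^+_{ij}$ and $S^-_{ij}$ be the forward and backward pairs of its restriction to the cell $(i,j)$. Given $I$, call a chain {\em heavy} in a cell if it contains at least an $\eta$ fraction of that cell's copy of $I_2$. A chain that is heavy in $(i,j)$ is {\em tied} there if it is also heavy in some cell $(i',j')$ with $jj'\in E(H)$. Otherwise it is {\em free} there.

Let $\tau_{ij}$ and $\phi_{ij}$ be the numbers of tied and free chains in $(i,j)$. They depend on the voter and on $I$. As $\eta<1/w$, we always have $\tau_{ij}+\phi_{ij}\ge1$.

\begin{lemma}\label{lem:force}
Every $w$-chain voter that respects $D(H)$ has the following properties.
\begin{enumerate}
\item[(a)] For every $I$, if a chain is heavy in $(i,j)$ and in $(i',j')$, where $jj'\in E(H)$, then $i=i'$.
\item[(b)] For every cell $(i,j)$ and every $t\ge1$,
$$\mu(S^+_{ij})+\frac1t\,\mu(S^-_{ij})\ \ge\ (1-\eta w)^2\ \E_I\Big[\frac1{\tau_{ij}+t\phi_{ij}}\Big]-\eta.$$
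\end{enumerate}
\end{lemma}
\begin{proof}
(a) The chain has at least $\eta m$ members in each of the two cells. If $i\ne i'$, it therefore contains a directed cycle, which is impossible.

(b) The chains partition the cell $(i,j)$. Let $f_c$ be the densities of this partition, as in Lemma~\ref{lem:scale}. Condition on $I$, and regard the random $x\in I_1$ and $y\in I_3$ as members of the cell. Chain $c$ contains both with probability $f_c(I_1)f_c(I_3)$, and these events are disjoint for different~$c$.

Suppose that $c$ contains both and is tied in $(i,j)$. By (a), it also contains a vertex $(i,j',z)$ with $jj'\in E(H)$ and $z\in I_2$. Since $x<z<y$, we have arcs
$$(i,j,x)\to(i,j',z)\to(i,j,y),$$
and so $x\succ y$. If $c$ contains both and is free, then we still have $x\succ y$ or $y\succ x$. Set $\gamma_c=1$ for tied chains and $\gamma_c=1/t$ for free chains. As $t\ge1$, it follows that
$$\Prob(x\succ y\mid I)+\frac1t\,\Prob(y\succ x\mid I)\ \ge\sum_{c\text{ heavy}}\gamma_c\,f_c(I_1)f_c(I_3).$$
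By Lemma~\ref{lem:scale}, replacing each product $f_c(I_1)f_c(I_3)$ by $f_c(I_2)^2$ changes the expectation of the right side by at most $\eta$. The heavy chains cover at least a $1-\eta w$ fraction of $I_2$, so the Cauchy--Schwarz inequality gives
$$\sum_{c\text{ heavy}}\gamma_cf_c(I_2)^2\ \ge\ \frac{\big(\sum_{c\text{ heavy}}f_c(I_2)\big)^2}{\sum_{c\text{ heavy}}1/\gamma_c}\ \ge\ \frac{(1-\eta w)^2}{\tau_{ij}+t\phi_{ij}}.$$
Taking expectations over $I$ proves (b).
\end{proof}

\subsection{A Lower Bound on the Rationality Number of General Matrices}

We can now match Lemma~\ref{lem:upper} exactly.

\begin{lemma}\label{lem:lower}
For all $1\le d\le k$ and $0<\eps\le\frac12$, there is a preference matrix $M$ with entries in $\{0,\eps,1-\eps,1\}$ such that $\dichi(D_M^\eps)=d$, $\chi(G^\eps_M)=k$ and $\alpha(M)\ge W(d,k,\eps)$.
\end{lemma}
\begin{proof}
Write $W=W(d,k,\eps)$. If $W=d$, take $w=d$ and any $0<\eta<1/w$. Otherwise take $w=W-1$. By the minimality of $W$, some $t\ge1$ then has $\Phi_w(t)>(1+1/t)\eps$, and we choose $0<\eta<1/w$ so small that
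\begin{equation}\label{eq:eta}
(1-\eta w)^2\,\Phi_w(t)-\eta\ >\ \Big(1+\frac1t\Big)(\eps+3\eta).
\end{equation}

Build $D(K_k)$ with these parameters, and take its vertices as the candidates. Put $p_{uv}=1$ for every arc $u\to v$. For $x<y$ in the same cell, put $p_{xy}=\eps$ if $(x,y)\in Z$, and $p_{yx}=\eps$ otherwise. The remaining pairs lie in different cells of one column; give each the entry $\eps$ in an arbitrary direction. The rule $p_{uv}+p_{vu}=1$ now determines $M$.

We have $D^\eps_M=D_M=D(K_k)$. Its underlying graph is complete $k$-partite, and its dichromatic number is $d$ by Lemma~\ref{lem:grid}. If $W=d$, we are done by Lemma~\ref{lem:dichi}. So let $w=W-1$, and suppose that a random $w$-chain voter is consistent with $M$.

We first bound the forward and backward pairs from above. For every cell, \eqref{eq:cons} gives $\E\,\mu(Z\cap S^+_{ij})\le\eps\mu(Z)$. By Lemma~\ref{lem:random}(b),
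$$\E\,\mu(S^+_{ij})\ \le\ 2\,\E\,\mu(Z\cap S_{ij}^+)+2\eta\ \le\ 2\eps\big(\tfrac12+\eta\big)+2\eta\ \le\ \eps+3\eta.$$
The set $\Omega\setminus Z$ also has the property in Lemma~\ref{lem:random}(b), and using it gives the same bound on $\E\,\mu(S^-_{ij})$. Hence
\begin{equation}\label{eq:budget}
\E\Big[\mu(S^+_{ij})+\frac1t\,\mu(S^-_{ij})\Big]\ \le\ \Big(1+\frac1t\Big)(\eps+3\eta).
\end{equation}

Next, fix a voter in the support and an interval $I$. We extract an allocation. Suppose that a chain is heavy in two cells from different columns. By Lemma~\ref{lem:force}(a), these cells lie in one row. Any further cell where the chain is heavy differs in column from one of the two, so it lies in that row too. Assign the chain to this row; it is tied wherever it is heavy. Every other chain is heavy in at most one column, and is free wherever it is heavy. Assign it to that column, or to column $1$ if it is heavy nowhere.

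Let $a_i$ and $b_j$ count the chains assigned to row $i$ and to column $j$. These numbers sum to $w$, and $\tau_{ij}\le a_i$ and $\phi_{ij}\le b_j$ for all $i,j$. In particular $a_i+b_j\ge1$, so $(a,b)$ is an allocation of $w$. Thus
$$\frac1{dk}\sum_{i,j}\frac1{\tau_{ij}+t\phi_{ij}}\ \ge\ \frac1{dk}\sum_{i,j}\frac1{a_i+tb_j}\ \ge\ \Phi_w(t).$$
Average Lemma~\ref{lem:force}(b) over the cells and the random voter. We find that the average over the cells of the left side of \eqref{eq:budget} is at least $(1-\eta w)^2\Phi_w(t)-\eta$. This contradicts \eqref{eq:eta}. By Lemma~\ref{lem:chains}, $\alpha(M)\ge w+1=W$.
\end{proof}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

\section{Preference Matrices with a Fixed Denominator}\label{sec:q}

When $\eps=1/q$, the extremal matrix in Theorem~\ref{thm:main} is $\frac1q$-integral. So $W(d,k,1/q)$ is exactly the largest rationality number of a $\frac1q$-integral matrix with $\dichi(D_M)=d$ and $\chi(G_M)=k$. It remains to evaluate it.

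\subsection{Evaluating the Bound}

Let $\psi:[1,\infty)\to(0,1]$ satisfy $\psi(r)=1/r$ at each integer $r$, and be linear between consecutive integers. It is a convex decreasing bijection. Write $g$ for its inverse.

\begin{lemma}\label{lem:eval}
Let $1\le d\le k$ and $0<\eps\le\frac12$, and write $W=W(d,k,\eps)$. Then:
\begin{enumerate}
\item[(a)] $W\le\lceil k\,g(2\eps)\rceil$, with equality if $d=k$;
\item[(b)] $\min\{k,\ d/\eps\}\le W\le\lceil d\,g(\eps)\rceil$;
\item[(c)] $\displaystyle\frac{dk}{(d+k)\eps}\ \le\ W\ \le\ d\Big\lceil\frac{k^2}{(d+k)^2\eps}\Big\rceil+k\Big\lceil\frac{d^2}{(d+k)^2\eps}\Big\rceil$.
\end{enumerate}
\end{lemma}
\begin{proof}
If some positive integers have mean $y$, then their reciprocals have mean at least $\psi(y)$, by Jensen's inequality. Equality holds when the integers differ by at most one.

(a) Let $w=\lceil kg(2\eps)\rceil\ge k$. Take all $a_i=0$, and take the $b_j$ as equal as possible. For $t\ge1$ this gives
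$$\Phi_w(t)\le\frac{\psi(w/k)}t\le\frac{2\eps}t\le\Big(1+\frac1t\Big)\eps,$$
so $W\le w$. If $d=k$, then in any allocation of $W$ the integers $a_i+b_j$ have mean $W/k$. Hence $\psi(W/k)\le\Phi_W(1)\le2\eps$, and $W\ge kg(2\eps)$.

(b) Let $w=\lceil dg(\eps)\rceil$. Taking all $b_j=0$ and the $a_i$ as equal as possible gives $\Phi_w(t)\le\psi(w/d)\le\eps$. So $W\le w$.

For the lower bound, suppose $W<k$. Take any allocation of $W$, and let $B=\sum_jb_j$. At least $k-B\ge1$ of the $b_j$ vanish. Hence all the $a_i$ are positive, and their sum is $W-B$. Keeping only the columns with $b_j=0$, we get
$$\frac1{dk}\sum_{i,j}\frac1{a_i+tb_j}\ \ge\ \frac{k-B}k\cdot\frac d{W-B}\ \ge\ \frac dW.$$
Thus $d/W\le(1+1/t)\eps$ for every $t\ge1$. Letting $t\to\infty$ gives $W\ge d/\eps$.

(c) For $t=k/d$ and any allocation of $W$, the numbers $a_i+tb_j$ have mean $W/d$. So $d/W\le\Phi_W(k/d)\le(1+d/k)\eps$, which is the lower bound.

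For the upper bound, let $a$ and $b$ be the first and second ceilings in the statement. Take $a_i=a$ and $b_j=b$ for all $i,j$. By the Cauchy--Schwarz inequality,
$$(a+tb)\Big(1+\frac1t\Big)\ \ge\ (\sqrt a+\sqrt b)^2\ \ge\ \frac1\eps.$$
Hence $\Phi_{da+kb}(t)\le(1+1/t)\eps$ for all $t\ge1$.
\end{proof}

The two bounds in (c) coincide whenever the quantities inside the ceilings are integers. For example, $W(d,2d,\frac19)=6d$. The case $d=1$ shows that Example~III is optimal.

\subsection{The Rationality Number of \texorpdfstring{$\frac1q$}{1/q}-Integral Matrices}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
Clearly $g(1/q)=q$, and $g(2/q)=q/2=\kappa_q$ when $q$ is even. Let $q=2r+1$. Then $2/q$ lies between $1/(r+1)$ and $1/r$, and on $[r,r+1]$ we have $\psi(y)=(q-y)/(r(r+1))$. Therefore
$$g(2/q)=q-\frac{2r(r+1)}q=\frac{q^2+1}{2q}=\kappa_q.$$
The bound $d\le\alpha(M)$ is Lemma~\ref{lem:dichi}. The other claims follow from Theorem~\ref{thm:main} and the corresponding parts of Lemma~\ref{lem:eval}, with $\eps=1/q$. In (c) we use $\lceil y\rceil<y+1$.
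\end{proof}

\subsection{The Rationality Number of Half-Integral Matrices}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Since $g(1)=1$ and $g(\frac12)=2$, parts (a) and (b) of Lemma~\ref{lem:eval} give
$$W(d,k,\tfrac12)=\min\{k,2d\}.$$
The inequalities now follow from Lemma~\ref{lem:dichi} and Theorem~\ref{thm:main}.

For the converse, say that $M$ has {\em type} $(\dichi(D_M),\alpha(M),\chi(G_M))$. Theorem~\ref{thm:main} gives a half-integral matrix of type $(d,\min\{k,2d\},k)$. Delete its candidates one at a time until one remains. Each deletion lowers the rationality number by at most one, since the deleted candidate can be restored as a chain of its own. So at some stage we have a matrix $M_1$ of type $(d',r,k')$ with $d'\le d$ and $k'\le k$.

Theorem~\ref{thm:main} also gives a half-integral matrix $M_2$ of type $(d,d,d)$. The matrix $M_3$ of a single total order on $k$ candidates has type $(1,1,k)$. Place $M_1$, $M_2$ and $M_3$ on disjoint sets of candidates, and set every entry between different sets to $\frac12$. Each of the three parameters of the resulting matrix is the maximum over the blocks; for $\alpha$ this is Lemma~\ref{lem:components}. So the matrix has type $(d,r,k)$.
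\end{proof}

\section{Computational Complexity}\label{sec:complexity}

We prove Theorem~\ref{thm:hard} by building the grid digraph over an input graph $H$. Let $\chi_f(H)$ denote the fractional chromatic number. By linear programming duality, $\chi_f(H)\ge1/\delta$ if and only if some probability distribution on the vertices gives every independent set mass at most $\delta$.

\begin{lemma}\label{lem:reduction}
Fix $q\ge2$ and $d\ge1$. From a graph $H$ one can compute, in polynomial time, a $\frac1q$-integral matrix $M$ with $\dichi(D_M)=d$ and an optimal dicolouring of $D_M$, such that:
\begin{enumerate}
\item[(a)] if $\chi(H)\le d$, then $\alpha(M)=d$;
\item[(b)] if $\chi_f(H)\ge(qd)^2$, then $\alpha(M)=qd$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w=qd-1\ge d$ and $\delta=(qd)^{-2}$. Since $\frac dw-\frac1q=\frac1{qw}>d\delta$, we can fix $0<\eta<1/w$ with
\begin{equation}\label{eq:hard}
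(1-\eta w)^2(1-w\delta)\,\frac dw-\eta\ >\ \frac1q.
\end{equation}
The integer $N$ and the orientation $O$ of Section~\ref{sec:grid} then depend only on $q$ and $d$. So grid digraphs can be built in deterministic polynomial time.

Add a disjoint copy of $K_d$ to $H$; this preserves each of the two hypotheses. The candidates are the vertices $(i,j,x)$ of $D(H)$, listed in the lexicographic order of $(x,j,i)$. Put $p_{uv}=1$ for every arc $u\to v$. If $u$ and $v$ are non-adjacent and $u$ is listed first, put $p_{uv}=1/q$. Then $D_M=D(H)$, and by Lemma~\ref{lem:grid} the $d$ rows form an optimal dicolouring. By Theorem~\ref{thm:q}(b), $d\le\alpha(M)\le qd$.

(a) A $d$-colouring of $H$ splits the candidates into $d$ independent sets of $G_M$. Use these sets as chains. Order them all as in the list with probability $1/q$, and all in reverse otherwise. This random voter is consistent with $M$.

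(b) Let $\pi$ be a distribution on the vertices of $H$ that gives each independent set mass at most $\delta$. Suppose that a random $w$-chain voter is consistent with $M$. Fix a voter in its support and an interval $I$.

For each chain, the columns containing a cell where it is free form an independent set of $H$, by the definition of a free chain. So the columns $j$ with $\phi_{ij}=0$ for all $i$ have $\pi$-mass at least $1-w\delta$. Take such a column $j$. A chain that is heavy in one of its cells is tied, so it is also heavy in a cell $(i',j')$ with $jj'\in E(H)$. By Lemma~\ref{lem:force}(a), the only cell of column $j$ in which it can be heavy is $(i',j)$. Hence $\sum_i\tau_{ij}\le w$, and for every $t\ge1$,
$$\frac1d\sum_{i=1}^d\frac1{\tau_{ij}+t\phi_{ij}}=\frac1d\sum_{i=1}^d\frac1{\tau_{ij}}\ \ge\ \frac dw.$$

In every cell, $\E\,\mu(S^+_{ij})\le1/q$ by \eqref{eq:cons}, and $\mu(S_{ij}^-)\le1$. Average Lemma~\ref{lem:force}(b) over a uniform row, a column drawn from $\pi$, and the random voter. This gives
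$$\frac1q+\frac1t\ \ge\ (1-\eta w)^2(1-w\delta)\,\frac dw-\eta.$$
For large $t$ this contradicts \eqref{eq:hard}. So $\alpha(M)\ge w+1=qd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Huang~\cite{Huang} proved that, for all sufficiently large $d$, it is NP-hard to distinguish graphs with $\chi(H)\le d$ from graphs with $\chi_f(H)\ge2^{\Omega(d^{1/3})}$. (The theorem there is phrased for the chromatic number, but its proof in \cite[Section~3]{Huang} bounds the weight of every independent set in a vertex-weighted graph, which is the statement about $\chi_f$.) For fixed $q$ and large $d$, the second bound exceeds $(qd)^2$. Now apply Lemma~\ref{lem:reduction}.
\end{proof}

A recent preprint~\cite{OAI} states that, for every fixed $0<\delta<\frac13$, it is NP-hard to distinguish $3$-colourable graphs from graphs in which every independent set has less than a $\delta$ fraction of the vertices. Given that result, Lemma~\ref{lem:reduction} extends Theorem~\ref{thm:hard} to every $d\ge3$.

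\begin{thebibliography}{99}

\bibitem{Alon} N.~Alon. Voting paradoxes and digraphs realizations. {\em Advances in Applied Mathematics} 29 (2002), 126--135.

\bibitem{APP} M.~Axenovich, Y.~Person and S.~Puzynina. A regularity lemma and twins in words. {\em Journal of Combinatorial Theory, Series A} 120 (2013), 733--743.

\bibitem{CGKNT} P.~Chalermsook, H.~Gahlawat, F.~Klingelhoefer, A.~Newman and C.~Tang. Hardness and approximation for coloring digraphs. arXiv:2605.19654, 2026.

\bibitem{Dil} R.~P.~Dilworth. A decomposition theorem for partially ordered sets. {\em Annals of Mathematics} 51 (1950), 161--166.

\bibitem{EM} P.~Erd\H{o}s and J.~W.~Moon. On sets of consistent arcs in a tournament. {\em Canadian Mathematical Bulletin} 8 (1965), 269--271.

\bibitem{FKT} U.~Feige, T.~Koren and M.~Tennenholtz. Chasing ghosts: competing with stateful policies. {\em SIAM Journal on Computing} 46 (2017), 190--223.

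\bibitem{Fis} P.~C.~Fishburn. Induced binary probabilities and the linear ordering polytope: a status report. {\em Mathematical Social Sciences} 23 (1992), 67--80.

\bibitem{HP} A.~Harutyunyan and G.~Puig i Surroca. Colouring complete multipartite and Kneser-type digraphs. {\em Electronic Journal of Combinatorics} 32(3) (2025), P3.1.

\bibitem{Huang} S.~Huang. Improved hardness of approximating chromatic number. In {\em Proceedings of APPROX-RANDOM}, 2013. Section numbers refer to arXiv:1301.5216.

\bibitem{Mar} J.~Marschak. Binary-choice constraints and random utility indicators. In {\em Mathematical Methods in the Social Sciences}, Stanford University Press, 1960.

\bibitem{MW} B.~Mohar and H.~Wu. Dichromatic number and fractional chromatic number. {\em Forum of Mathematics, Sigma} 4 (2016), e32. Lemma numbers refer to arXiv:1510.05982.

\bibitem{NL} V.~Neumann-Lara. The dichromatic number of a digraph. {\em Journal of Combinatorial Theory, Series B} 33 (1982), 265--270.

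\bibitem{OAI} OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{TVV} A.~Totschnig, R.~Vasishta and A.~Vetta. Matrix rationalization via partial orders. arXiv:2405.20976, 2024.

\end{thebibliography}

\end{document}
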